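# Statistical mechanics of heterogeneous agents who forget: Minority Games with finite score memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-line minority games with random information, linear payoffs and exponentially discounted scores, for heterogeneous populations of logit learners. At every finite learning rate, and over bounded rescaled times, the game has the same macroscopic behavior as a Langevin process in a convex random potential, with a temperature set by the volatility. Below an explicit learning rate, which is positive for every information ratio $\alpha$ and every memory length, we prove that the stationary state is given by the unique solution of three scalar equations. At larger rates the same equations describe the steady states, but convergence is not proved. The solution shows that forgetting is not equivalent to a finite temperature for the predictability.

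---

A population of adaptive agents obeys no detailed balance, so there is no obvious reason why equilibrium methods should describe it. Challet, Marsili and Zecchina [1] found that they do in the minority game (MG) [2], where $N$ agents react to one of $P=\alpha N$ information patterns. They identified the stationary state with the ground state of the predictability $H$, computed it with replicas, and located a phase transition at $\alpha_c=0.3374\ldots$ Their agents never forget. In a footnote they proposed that discounting the scores at rate $\epsilon$ puts the same Hamiltonian at inverse temperature $\Gamma/\epsilon$, where $\Gamma$ is the learning rate.

Games with finite memory have since resisted analysis. They were posed as a challenge in [3]. Ref. [4], which mainly considers $\Gamma=\infty$, found no function that could replace $H$ and concluded that the available methods fail.

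One obstacle is the noise generated by the agents themselves. For infinite memory, Marsili and Challet [5] obtained a Gibbs distribution of scores by assuming that this noise has the same strength for all patterns. Coolen and Heimel [6] showed that the resulting diffusion matrix is only approximate. They derived closed two-time equations instead, and estimated the volatility from them by further approximations.

In this Letter we prove that the game with finite memory does have a Hamiltonian. It is a function of the discounted attendances rather than of the strategies, and its temperature is proportional to the volatility. The game is irreversible, but a rotation in the space of patterns removes the irreversibility without changing the macroscopic observables. This justifies the assumption of [5] at the macroscopic level and leads to an exact formula for the volatility.

Related equivalences are known for stochastic gradient descent on linear models [7,8]. The Gibbs measure that we meet is of Shcherbina–Tirozzi type [9,10]. We do not treat real market histories, market impact or $\Gamma=\infty$.

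We consider the following population. Agent $i$ has $S$ strategies $a^\mu_{s,i}$, all independent uniform signs, and a vector of scores $U_i\in\mathbb R^S$. In each round she makes a choice $\mathbf s_i\in\{0,e_1,\dots,e_S\}$, where $0$ means abstaining. Choices are independent given the scores, with

$$\mathrm{Prob}\{\mathbf s_i=\mathbf s\}\propto\nu_i(\mathbf s)\,e^{\Gamma_i\,\mathbf s\cdot U_i}.$$

A pattern $\mu(t)$ is drawn uniformly and independently. The attendance is $A(t)=\sum_i\mathbf s_i\cdot a_i^{\mu(t)}$, and

$$U_{s,i}(t+1)=\Big(1-\frac{\epsilon}{P}\Big)U_{s,i}(t)-\frac{a_{s,i}^{\mu(t)}A(t)}{P},\qquad \epsilon>0. \tag{1}$$

The *type* of an agent consists of the probability vector $\nu_i$ and the rate $\Gamma_i\in(0,\infty)$. There are finitely many types, with positive limiting frequencies, and not all of them always abstain. We put $\Gamma=\max_i\Gamma_i$ and $\tau=t/P$, and let $N\to\infty$ with $P/N\to\alpha\in(0,\infty)$.

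The game of [1] has $S=2$, $\nu_i(e_1)=\nu_i(e_2)=1/2$ and a common rate. Producers correspond to $\nu_i=\delta_{e_1}$. The benchmark of a grand-canonical speculator [4] shifts her stationary scores by a constant, and can be absorbed in $\nu_i$.

Let $X$ be the $P\times NS$ matrix with entries $a^\mu_{s,i}/\sqrt P$, and let $X_i$ be the block of agent $i$. We write $U=X^{\mathsf T}c$, where $c\in\mathbb R^P$ evolves by

$$c(t+1)=\Big(1-\frac\epsilon P\Big)c(t)-b(t)\,e_{\mu(t)},\qquad b=A/\sqrt P. \tag{2}$$

Define the convex functions

$$V_i(y)=\frac1{\Gamma_i}\log\sum_{\mathbf s}\nu_i(\mathbf s)e^{\Gamma_i\mathbf s\cdot y},\qquad F(c)=\sum_iV_i(X_i^{\mathsf T}c).$$

The mean choice of agent $i$ is $m_i=\nabla V_i(U_i)$, and $\nabla F=Xm$.

For $P>\epsilon$, Eq. (2) applies one of finitely many strict contractions of a compact set. Their probabilities are Lipschitz in $c$ and bounded below. Such a chain has a unique stationary law, and time averages of continuous functions converge almost surely to their stationary means [11]. This defines the volatility $\sigma^2=\langle A^2\rangle$, the predictability $H=P^{-1}\sum_\mu\langle A|\mu\rangle^2$ and the strategy frequencies $\langle\mathbf s_i\rangle$.

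We shall compare the game with the reversible diffusion

$$dc=-(\nabla F+\epsilon c)\,d\tau+\sqrt{2T}\,dW,\qquad \pi_T(dc)\propto e^{-[F(c)+\epsilon|c|^2/2]/T}dc, \tag{3}$$

whose invariant law is $\pi_T$.

To make the comparison precise, write $\|c\|^2=|c|^2/P$. Take configurations $c^1,\dots,c^k$ at fixed times $\tau$ from finitely many independent runs with the same strategies. A *macroscopic observable* $O$ is a finite list of quantities of the form

$$\frac{c^j\cdot c^l}{P},\qquad \|\nabla F(c^j)\|^2,\qquad \frac1N\sum_i\psi_i(U_i^1,\dots,U_i^k).$$

Here $\psi_i$ depends only on the type of $i$, and is smooth and bounded with all its derivatives. Two processes are *equivalent* if $\mathbb E\phi(O)-\mathbb E\phi(O')\to0$ for every such observable and every bounded smooth $\phi$ with bounded derivatives. The expectation includes the strategies.

The solution is expressed through one effective agent. For $x\in\mathbb R^S$ and $\chi,T>0$ let

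$$\rho_x(dy)\propto\exp\Big\{-\frac1T\Big[V(y)+\frac{|y-x|^2}{2\chi}\Big]\Big\}dy,\qquad \bar m(x)=\int\nabla V\,d\rho_x. \tag{4}$$

Let $\mathsf E$ average over the type and over $x=rz$, with $z$ a standard Gaussian vector. Set

$$n=\mathsf E\sum_s\bar m_s,\qquad Q=\mathsf E|\bar m|^2,\qquad D=\mathsf E\,\mathrm{div}\,\bar m .$$

The three equations, for positive $r,\chi,T$, are

$$\alpha r^2=\chi^2Q,\qquad \frac1\chi=\epsilon+\frac D\alpha, \tag{5}$$

$$2T=w_T,\qquad w_T:=\frac{n-Q}{\alpha}+\epsilon^2r^2+T\,\frac{(1-\epsilon\chi)^2}{\chi}. \tag{6}$$

**Theorem 1.** *Let $L=(1+\sqrt{S/\alpha})^2$, and assume*

$$\Gamma L\,[\Gamma(L+1)-4]<8\epsilon. \tag{7}$$

*Then Eqs. (5) and (6) have exactly one solution, and the stationary game is equivalent to the stationary diffusion (3). In probability,*

$$\frac HN\to(\epsilon\chi)^2Q,\qquad \frac{\sigma^2}{N}\to2\alpha T=\frac{(\epsilon\chi)^2Q+n-Q}{1-(1-\epsilon\chi)^2/(2\chi)}, \tag{8}$$

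*and the empirical distribution of the frequencies $\langle\mathbf s_i\rangle$ converges to the law of $\bar m(rz)$.*

Condition (7) holds for every memory length if $\Gamma\le4/(L+1)$, and for any given $\Gamma$ if $\epsilon$ is large enough. The numerator in (8) is what one obtains by treating the agents as independent, as in [1]. The denominator is the exact effect of their correlations.

**Theorem 2.** *Let $\Gamma$ be any finite rate. Then Eqs. (5) and (6) have a solution, and the following hold.*

*(a) For every solution, the game started from $\pi_T$ is equivalent to the stationary diffusion (3).*

*(b) Start the game from $U=0$, and let $\sigma^2(\tau)$ be the conditional mean of $A^2$ given the strategies and the scores at time $\tau$. Suppose that $\sigma^2(\tau)/P$ tends in probability to a constant $2T>0$ as $N\to\infty$ and then $\tau\to\infty$. Then $T$ belongs to a solution of (5) and (6), and the macroscopic observables at time $\tau$ tend to those of $\pi_T$.*

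We begin with the dynamics. Let $\Sigma_i$ be the covariance of $\mathbf s_i$ given the scores, so that $\nabla^2V_i=\Gamma_i\Sigma_i$. Put

$$v(c)=\frac1P\sum_i\mathrm{tr}\,\Sigma_i,\qquad w(c)=\|\nabla F(c)\|^2+v(c).$$

Standard bounds on random matrices give an event $\mathcal G$, of probability tending to one, with two properties. First, $\|X\|_{\rm op}^2\le L$, after increasing $L$ by an arbitrarily small amount. Second, for $s\ne s'$ the $P\times N$ matrices with independent entries $a^\mu_{s,i}a^\mu_{s',i}/P$ have norm $O(P^{-1/2})$. All coupling estimates are made on $\mathcal G$.

Given $c$ and $\mu$, the variable $b$ has mean $\partial_\mu F$ and is a sum of independent terms bounded by $P^{-1/2}$. Its variance $v_\mu$ differs from $v$ only through the off-diagonal entries of the $\Sigma_i$. The second property of $\mathcal G$ therefore gives $\sum_\mu(v_\mu-v)^2=O(1)$, uniformly in $c$. By the central limit theorem and quantile coupling,

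$$b=\partial_\mu F(c)+\sqrt{v(c)}\,Z+e,\qquad \mathbb E[e\,|\,c,\mu]=0,\qquad \sup_c\mathbb E[e^2|\,c]=o(1). \tag{9}$$

Here $Z$ is a standard Gaussian independent of $\mu$ and of the past. In particular $\mathbb E[A^2|c]/P=w(c)+o(1)$.

Two choices are at distance at most $\sqrt2$. Hence $\Sigma_i\le1/2$ and $\mathrm{Var}\,|\mathbf s_i-m_i|^2\le2\,\mathrm{tr}\,\Sigma_i$. The derivative of $\mathrm{tr}\,\Sigma_i$ in a direction $u$ is $\Gamma_i\mathrm{Cov}(|\mathbf s_i-m_i|^2,u\cdot\mathbf s_i)$. Consequently the derivatives of $m_i$ and of $\sqrt{\mathrm{tr}\,\Sigma_i}$ both have square at most $\frac\Gamma2u\cdot\nabla^2V_i\,u$.

For $\Delta=c-c'$ set $\mathcal A=\Delta\cdot[\nabla F(c)-\nabla F(c')]/P$. Integrating along the segment from $c'$ to $c$ gives $0\le\mathcal A\le\frac12\Gamma L\|\Delta\|^2$ and

$$\big(\sqrt{w(c)}-\sqrt{w(c')}\big)^2\le\|\nabla F(c)-\nabla F(c')\|^2+\big(\sqrt{v(c)}-\sqrt{v(c')}\big)^2\le\frac\Gamma2(L+1)\mathcal A. \tag{10}$$

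So $\nabla F$, $\sqrt v$ and $\sqrt w$ are Lipschitz for $\|\cdot\|$. They are also bounded, and both properties hold uniformly in $N$.

**Proposition.** *Let $c(0)=0$, or let $c(0)$ have law $\pi_T$ for some $T>0$. For every finite $\Gamma$, the game is equivalent to the diffusion*

$$dc=-(\nabla F+\epsilon c)\,d\tau+\sqrt{w(c)}\,dW \tag{11}$$

*with the same initial law.*

*Proof.* Take first $c(0)=0$. We discretize both processes, make the strategies Gaussian, and then rotate the noise.

*Step 1: discretization.* Fix $h\in(0,1)$ and write $G^k=\nabla F(c^k)$. Consider the two schemes

$$c^{k+1}=(1-h\epsilon)c^k-hG^k-\xi^k, \tag{12}$$

$$\xi^k_{\rm game}=(B^k-h)\circ G^k+\sqrt{v(c^k)+h}\;B^k\circ Z^k,\qquad \xi^k_{\rm iso}=d_kZ^k .$$

Here $\circ$ is the coordinatewise product, $B^k$ has independent Bernoulli($h$) entries, $Z^k$ is a standard Gaussian vector, and

$$d_k^2=h\big[(1-h)\|G^k\|^2+v(c^k)+h\big].$$

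By (10) and Gronwall's inequality, the isotropic scheme approximates (11) on bounded time intervals. The mean square error in $\|\cdot\|$ is $O(h)$.

For the game, divide time into blocks of $hP$ rounds. Drop $e$ in (9), replace $v$ by $v+h$, and freeze $\nabla F$, $v$ and the term $\epsilon c$ at the start of each block. Each block moves $c$ by $O(h)$ in mean square. Splitting the increments into drift and martingale parts, (10) and Gronwall's inequality bound the total mean square error by $O(h)+o(1)$.

If pattern $\mu$ occurs $n_\mu$ times in a block, its total contribution is now $n_\mu G_\mu+\sqrt{(v+h)n_\mu}\,Z_\mu$. Passing through independent Poisson variables, we can couple $n_\mu$ to $B_\mu$ so that $\mathbb E(n_\mu-B_\mu)^2=O(h^2)+o(1)$. Both have mean $h$. Replacing $n_\mu$ by $B_\mu$ thus adds centered errors, of total mean square $O(h)+o(1)$.

It remains to prove that the two schemes are equivalent for fixed $h$ and a fixed number of steps.

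*Step 2: Gaussian strategies.* We use Lindeberg's replacement method [12]. Let the entries of $\sqrt PX$ be independent, centered and uniformly sub-Gaussian.

First, $c_\mu^k$ and $G_\mu^k$ have bounded moments of all orders. To see this, let $\tilde m^k$ be the mean choices obtained, with the same noise, when the row $X_\mu$ is set to zero. Subtracting the two recursions gives

$$|m^k-\tilde m^k|\le K\Big(\max_{j\le k}|c_\mu^j|+\max_{j<k}|G_\mu^j|\Big),$$

where $K$ is a polynomial in $\|X\|_{\rm op}$ and the $\|Z^j\|$. Moreover,

$$|G_\mu^k|\le|X_\mu\cdot\tilde m^k|+\|X\|_{\rm op}|m^k-\tilde m^k|.$$

The first term on the right is sub-Gaussian, because $\tilde m^k$ has bounded entries and is independent of $X_\mu$. The moment bounds now follow from (12) by induction.

Next let $\partial$ be the derivative with respect to one entry $X_{\mu j}$. Then

$$\partial^pU^k=X^{\mathsf T}\partial^pc^k+p\,e_j\,\partial^{p-1}c^k_\mu,\qquad \partial^pG^k=X\partial^pm^k+p\,e_\mu\,\partial^{p-1}m^k_j .$$

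By induction, the derivatives of orders one to four of $c^k,U^k,m^k,G^k$ have Euclidean norms bounded by a polynomial in $\|X\|_{\rm op}$, the $\|Z^l\|$ and the $|c^l_\mu|$. The induction uses three facts:

- All derivatives of $V_i$ are bounded.
- The norm of a coordinatewise product is at most the product of the norms.
- The scalars $\sqrt{v+h}$ and $d_k$ are bounded away from zero, have derivatives of order $P^{-1/2}$, and multiply vectors of length of order $P^{1/2}$.

Hence $\partial^4\phi(O)$ is of order $P^{-1/2}$ in every $L^p$. Signs and Gaussians share their first three moments, so replacing one entry changes $\mathbb E\phi(O)$ by $O(P^{-5/2})$. There are $O(P^2)$ entries. We may therefore take $X$ Gaussian in both schemes.

*Step 3: rotation.* List the steps of all runs in sequence. We replace game steps by isotropic steps one at a time, starting from the last. Suppose that all steps after the current one are already isotropic. Let $\mathcal S$ be the span of the vectors $c^j$ and $G^j$ produced so far. Its dimension is bounded.

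Given the past, $\xi_{\rm game}$ has independent centered coordinates whose average variance is $d_k^2$. By the moment bounds, its squared length is $Pd_k^2+o(P)$ in probability, and the largest variance of a coordinate is $o(P)$. Its projection on $\mathcal S$ therefore has length $o(\sqrt P)$. The same holds for $\xi_{\rm iso}$. So there is an orthogonal matrix $R$, depending only on $\mathcal S$ and these two vectors, which fixes $\mathcal S$ pointwise and satisfies

$$\|R\xi_{\rm game}-\xi_{\rm iso}\|\to0\quad\text{in probability}.$$

Condition on the noise variables up to the current step, and on all products $X^{\mathsf T}c^j$ and $Xm^j$ computed so far. Each product is a linear function of $X$, chosen on the basis of the earlier ones. The conditional law of $X$ is thus the Gaussian law restricted by these linear constraints, as in [13]. The map $X\mapsto RX$ preserves the constraints, and hence this law.

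Now apply $R$ simultaneously to $X$, to the current $\xi$ and to all later $Z^l$. This fixes the earlier vectors $c^j,G^j$, rotates the later ones, and leaves all scores unchanged. So it leaves $O$ unchanged. Replacing $\xi_{\rm game}$ by $R\xi_{\rm game}$ therefore preserves the law of $O$. By Lipschitz continuity of the remaining steps, replacing it further by $\xi_{\rm iso}$ changes $O$ by $o(1)$.

Finally, let $c(0)$ have law $\pi_T$. By convexity, the diffusion (3), run from $0$ for a time $\tau_0$, can be coupled to a sample of $\pi_T$ with mean square error $O(e^{-2\epsilon\tau_0})$. Prepend its Euler steps to both schemes and repeat the argument. Then let $h\to0$ and $\tau_0\to\infty$. ∎

We turn to the statics. We use the standard properties of a density $e^{-\Phi}$ with $\nabla^2\Phi\ge\kappa>0$ [10,14]. Its marginals satisfy the same bound, it obeys the Poincaré inequality with constant $1/\kappa$, and its Lipschitz functions have Gaussian concentration.

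Let $\bar y$ be the mean of $\rho_x$. Differentiation and integration by parts in (4) give

$$\bar y=x-\chi\bar m,\qquad \mathrm{Cov}(y)=T\chi(I-\chi\nabla\bar m),$$

$$\nabla\bar m=\frac{\mathrm{Cov}(\nabla V,y)}{T\chi}=\int\nabla^2V\,d\rho_x-\frac{\mathrm{Cov}(\nabla V)}{T}. \tag{13}$$

In particular $0\le D\le\Gamma$. Gaussian integration by parts also gives $\mathsf E\,z\cdot\bar m=rD$.

**Lemma 1.** *For every $T>0$, Eqs. (5) have exactly one solution $(r,\chi)$. It is continuous in $T$.*

*Proof.* Every solution satisfies $(\epsilon+\Gamma/\alpha)^{-1}\le\chi\le1/\epsilon$ and $r^2\le1/(\alpha\epsilon^2)$. Since $Q>0$ on this compact set, $r$ is also bounded away from zero. For large $\alpha$ the map

$$(r^2,\chi)\mapsto\big(\chi^2Q/\alpha,\ (\epsilon+D/\alpha)^{-1}\big)$$

is a contraction of that set, so there is exactly one solution. We show that the Jacobian of (5) is invertible at every solution. The number of solutions is then independent of $\alpha$, and the lemma follows.

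Let a dot denote the derivative along a null vector $(\dot r,\dot\chi)$. Put $\ell=\dot\chi/\chi$ and $\tilde y=y-\bar y$. In this proof $\langle\cdot\rangle$ is the average over $\rho_{rz}$, and $\theta=\langle|\tilde y|^2\rangle$. The derivative of the logarithm of the density is

$$f=\frac1{T\chi}\Big[(\dot rz-\dot\chi\bar m)\cdot\tilde y+\frac\ell2(|\tilde y|^2-\theta)\Big].$$

Since $\dot rz-\dot\chi\bar m=\dot{\bar y}+\chi\dot{\bar m}$, we obtain

$$T\chi\langle f^2\rangle=|\dot{\bar y}|^2+\chi\,\dot{\bar m}\cdot\dot{\bar y}+\tfrac12\ell\dot\theta .$$

For a lower bound we use an argument from [15]. Let $u$ solve the Poisson equation, $\langle\nabla u\cdot\nabla g\rangle=\langle fg\rangle$ for all $g$. Then $\langle\nabla u\rangle=\dot{\bar y}$ and $2\langle\tilde y\cdot\nabla u\rangle=\dot\theta$. Apply in turn Bochner's identity, the Poincaré inequality for $\nabla u$, and Cauchy–Schwarz:

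$$T\chi\langle f^2\rangle\ge T\chi\langle|\nabla^2u|^2\rangle+\langle|\nabla u|^2\rangle\ge|\dot{\bar y}|^2+2\langle|\nabla u-\dot{\bar y}|^2\rangle\ge|\dot{\bar y}|^2+\frac{\dot\theta^2}{2\theta}.$$

Thus $2\chi\,\dot{\bar m}\cdot\dot{\bar y}\ge\dot\theta^2/\theta-\ell\dot\theta$.

Eqs. (5) hold to first order along the null vector. With (13) they give $\Theta:=\mathsf E\theta=T\chi(S-\alpha+\alpha\epsilon\chi)$, so that $\dot\Theta=\ell(\Theta+T\alpha\epsilon\chi^2)$. Averaging and using Cauchy–Schwarz,

$$2\chi\,\mathsf E\,\dot{\bar m}\cdot\dot{\bar y}\ge\dot\Theta^2/\Theta-\ell\dot\Theta\ge T\alpha\epsilon\dot\chi^2 .$$

For an upper bound let $p=\sqrt Q$. Eqs. (5) read $\chi p=\sqrt\alpha\,r$ and $rD=\sqrt\alpha\,p-\alpha\epsilon r$. Also $\mathsf E\,\bar m\cdot\dot{\bar m}=p\dot p$ and $\mathsf E|\dot{\bar m}|^2\ge\dot p^2$. Therefore

$$\mathsf E\,\dot{\bar m}\cdot\dot{\bar y}\le\dot r(\sqrt\alpha\,\dot p-\alpha\epsilon\dot r)-\dot p(\dot\chi p+\chi\dot p)=-\alpha\epsilon\dot r^2 .$$

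The two bounds force $\dot r=\dot\chi=0$. ∎

**Lemma 2.** *Let $(r,\chi)$ solve (5) at temperature $T$, and let $c^1,\dots,c^k$ be independent samples of $\pi_T$. In probability,*

$$\frac{c^j\cdot c^l}{P}\to r^2+T\chi\delta_{jl},\qquad \frac1N\sum_i\psi_i(U_i^1,\dots,U_i^k)\to\mathsf E\int\psi\,d\rho_{rz}^{\otimes k},\qquad w(c^1)\to w_T .$$

*Proof.* We follow the cavity method [9,10]. Brackets now denote Gibbs averages.

*Step 1: removing a pattern.* Let $M$ be $c^1\cdot c^2$ or $|c^1|^2$. Let $\mathcal Z_s$ be the partition function of two replicas tilted by $e^{sM}$. For small $|s|$ the potential remains uniformly convex.

Let $\mathcal Z_s^\mu$ be the integral over the slice $c^1_\mu=c^2_\mu=0$. It does not depend on row $\mu$ of $X$. Write

$$\mathcal Z_s=\mathcal Z_s^\mu\int_{\mathbb R^2}e^{-\Phi(u)}du,$$

where $\Phi$ is the potential of the marginal of $u=(c^1_\mu,c^2_\mu)$ and $\Phi(0)=0$.

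The Hessian of $\Phi$ is bounded below by convexity. It is bounded above because $\partial_\mu^2F\le\Gamma SN/P$. The gradient $\nabla\Phi(0)$ is linear in row $\mu$, with bounded coefficients independent of that row, so it is sub-Gaussian. Consequently both $c_\mu$ and $\log(\mathcal Z_s/\mathcal Z_s^\mu)$ have bounded moments of all orders.

The Efron–Stein inequality over rows now gives $\mathrm{Var}\log\mathcal Z_s=O(P)$. The Poincaré inequality gives $\mathbb E\,\partial_s^2\log\mathcal Z_s=O(P)$. Comparing $\langle M\rangle$ with the difference quotient of $\log\mathcal Z_s$ at $s=P^{-1/4}$, we find

$$\mathbb E\big\langle|M-\mathbb E\langle M\rangle|\big\rangle=O(P^{3/4}).$$

Along a subsequence, the overlaps therefore converge to $r^2+T\chi\delta_{jl}$ for some constants $r\ge0$ and $\chi$. The upper bound on the Hessian ensures $\chi>0$.

*Step 2: removing two agents.* This changes $\nabla F$ by a vector of length at most $2$. Coupling the diffusions (3) shows that $\pi_T$ moves by at most $2/\epsilon$ in quadratic Wasserstein distance. The limiting overlaps are thus unchanged, and Step 1 applies to the reduced system as well.

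Sample any number of replicas from the reduced system. They are independent of the two removed blocks $X_i$. By the moment bounds and Lyapunov's central limit theorem, the fields $X_i^{\mathsf T}c^j$ converge jointly to $rz_i+\sqrt{T\chi}\,\eta_i^j$, where all $z_i,\eta_i^j$ are independent standard Gaussian vectors.

The fields have bounded exponential moments. Indeed, given $c$ they are sub-Gaussian with variance $\|c\|^2$. Moreover $\epsilon\langle c\rangle=-X\langle m\rangle$, and both $\|X\|_{\rm op}$ and $\|c-\langle c\rangle\|$ exceed a constant by $u$ with probability at most $e^{-CPu^2}$, for some $C>0$.

Moments of Gibbs averages are expectations over replicas. Hence reduced Gibbs averages of continuous functions of the fields, of at most exponential growth, converge jointly in law to the corresponding averages over $\eta$. Restoring the two agents multiplies the weight by the factors $e^{-V_i/T}$. Their scores thus have the limiting law $\rho_{rz_1}\otimes\rho_{rz_2}$. Jensen's inequality controls the normalization, so moments converge too. Since $z_1$ and $z_2$ are independent, empirical averages over the agents have the stated limits.

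*Step 3: identifying the limit.* Integration by parts under $\pi_T$ gives

$$\epsilon|\langle c\rangle|^2+\sum_i\langle U_i\rangle\cdot\langle m_i\rangle=0,\qquad \epsilon\,\mathrm{tr\,Cov}(c)+\sum_i\mathrm{tr\,Cov}(U_i,m_i)=TP .$$

By (13), their limits are $\alpha\epsilon r^2+r^2D-\chi Q=0$ and $\chi(\epsilon+D/\alpha)=1$. These are equivalent to (5), and $Q>0$ forces $r>0$. By Lemma 1 the limit does not depend on the subsequence.

A further integration by parts gives

$$\langle\|\nabla F\|^2\rangle=\frac TP\langle\mathrm{tr}\,\nabla^2F\rangle-\epsilon T+\epsilon^2\langle\|c\|^2\rangle .$$

Since $X_i^{\mathsf T}X_i\to I$, the first term tends by (13) to $[TD+\mathsf E\,\mathrm{tr\,Cov}(\nabla V)]/\alpha$. The law of total variance gives

$$\mathsf E\,\mathrm{tr\,Cov}(\nabla V)+\mathsf E\int\mathrm{tr}\,\Sigma\,d\rho_{rz}=n-Q.$$

Using $D/\alpha=1/\chi-\epsilon$, we conclude that $\langle w\rangle\to w_T$. By (10) and the Poincaré inequality, $w$ concentrates around $\langle w\rangle$. ∎

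We can now join the dynamics and the statics.

*Proof of Theorem 2.* The function $w_T$ is continuous by Lemma 1. By Lemma 2 it is at most $(L+1)/\alpha$. It is at least $\epsilon^2\chi^2Q/\alpha$, which stays bounded away from zero as $T\to0$, because the laws $\rho_{rz}$ are then tight by (13). So $2T=w_T$ has a positive solution.

Let $c$ solve (11). Let $c'$ be a stationary solution of (3) driven by the same Brownian motion. Itô's formula gives

$$\frac d{d\tau}\mathbb E\|\Delta\|^2=\mathbb E\Big[-2\epsilon\|\Delta\|^2-2\mathcal A+\big(\sqrt{w(c)}-\sqrt{2T}\big)^2\Big]. \tag{14}$$

In case (a), take $\Delta(0)=0$. By Lemma 2 we may replace $2T$ in (14) by $w(c')$, at a cost $o(1)$. Then (10) and Gronwall's inequality give $\mathbb E\|\Delta\|^2=o(1)$ on bounded intervals. The Proposition transfers this to the game.

In case (b), the Proposition transfers the hypothesis to (11). The last term of (14) is bounded and vanishes in the iterated limit. Since $\mathcal A\ge0$, so does $\mathbb E\|\Delta\|^2$. The observables therefore tend to those of $\pi_T$. Applying this to $w$ gives $2T=w_T$. ∎

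*Proof of Theorem 1.* Condition (7) and the bounds on $\mathcal A$ provide $\kappa>0$ such that

$$-2\epsilon\|\Delta\|^2-2\mathcal A+\tfrac12\Gamma(L+1)\mathcal A\le-2\kappa\|\Delta\|^2. \tag{15}$$

Take any solution of (5) and (6), and start (11) from zero. By (10), (14), (15) and Lemma 2, its mean square distance from the stationary diffusion (3) is at most $Ce^{-\kappa\tau}+o(1)$.

The game contracts in the same way. Run two copies with the same patterns and the same Gaussian variables in (9). By (2) and (10), the expected change of $|\Delta|^2=P\|\Delta\|^2$ in one round is at most the left side of (15), plus $O(\|\Delta\|^2/P)+o(1)$.

The stationary law has $\mathbb E\|c\|^2=O(1)$. This follows by squaring (2), since $\|\nabla F\|$ and $w$ are bounded. So the game started from zero is within $Ce^{-\kappa\tau}+o(1)$ of the stationary game, in mean square.

Shift all observation times by $\tau_0$, apply the Proposition, and let $N\to\infty$ and then $\tau_0\to\infty$. This proves that the two stationary processes are equivalent.

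Lemma 2 now gives $\sigma^2/P\to2T$. Averaging (2) gives $\langle b|\mu\rangle=-\epsilon\langle c_\mu\rangle$, so $H/P=\epsilon^2\langle c^1\cdot c^2\rangle/P$ for two independent runs. This overlap has bounded second moment, and therefore $H/P\to\epsilon^2r^2$. Together with (5) and (6), these limits are (8). The empirical moments of the frequencies follow by taking $\psi_i$ to be a product of components of $m_i$ in different runs.

Finally, every solution yields the limit of $\sigma^2/P$. Thus $T$ is unique, and so is $(r,\chi)$ by Lemma 1. ∎

We return to the game of [1] and ask whether forgetting acts as a temperature for $H$. There is a sense in which it does. By convex duality, the mean choices at the most likely point of $\pi_T$ minimize $H-(2\epsilon/\Gamma)\sum_i\mathcal H(m_i)$, where $H=|Xm|^2$ and $\mathcal H$ is the entropy of a mixed strategy. That point depends only on $\Gamma/\epsilon$. The fluctuations around it, however, dominate at the transition.

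To state this, let $z$ be a standard Gaussian with density $\varphi$, and set

$$J(\zeta)=\zeta^2+\mathsf E(|z|-\zeta)_+^2,\qquad \alpha_c=1-\min_{\zeta>0}J(\zeta).$$

Let $\zeta_\alpha$ solve $\alpha=\zeta^2+\mathsf E\min(z^2,\zeta^2)$, and put $q_\alpha=\alpha/\zeta_\alpha^2-1$. Direct integration gives

$$2\big[\alpha-\mathrm{erf}(\zeta_\alpha/\sqrt2)\big]=\zeta_\alpha J'(\zeta_\alpha)=\alpha-1+J(\zeta_\alpha). \tag{16}$$

Since $J$ is strictly convex, (16) has the sign of $\alpha-\alpha_c$, and $J$ is minimal at $\zeta_c=\zeta_{\alpha_c}$. This is the threshold of [1]. Finally, let $g(u)$ be the mean of a Gaussian $\mathcal N(u,1)$ conditioned to be positive, and let $I=\int_{\mathbb R}[g(u)^2-u_+^2]\,du$.

**Theorem 3.** *Consider the game of [1], with $\alpha$ and $\Gamma$ fixed and $\Gamma\le4/(L+1)$. Let $N\to\infty$ and then $\epsilon\to0$.*

*(a) If $\alpha>\alpha_c$, the values predicted in [1] are recovered:*

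$$\frac HN\to\frac{1+q_\alpha}2\Big[1-\frac{\mathrm{erf}(\zeta_\alpha/\sqrt2)}\alpha\Big]^2,\qquad \frac{\sigma^2-H}N\to\frac{1-q_\alpha}2 .$$

*(b) If $\alpha<\alpha_c$, then $H/N$ is of exact order $\epsilon^2$.*

*(c) If $\alpha=\alpha_c$, then $H/N\sim C_*\epsilon^{6/5}$, with a constant independent of $\Gamma$:*

$$C_*=\frac{1+q_{\alpha_c}}2\Big[\frac{\zeta_c^3\varphi(\zeta_c)I}{\alpha_c}\Big]^{4/5}\Big[\frac{1-q_{\alpha_c}}{2\alpha_c}\Big]^{6/5}.$$

Numerically $I\approx2.30$ and $C_*\approx0.068$. At $\alpha_c$ the theorem covers all $\Gamma\le0.3$. There the pairs $(\Gamma,\epsilon)$ and $(\Gamma/2,\epsilon/2)$ have the same ratio $\Gamma/\epsilon$, but their predictabilities differ by a factor tending to $2^{6/5}$. So no model whose only parameters are $\alpha$ and $\Gamma/\epsilon$ describes the game exactly.

*Proof.* Put $\zeta=\chi/(\sqrt2r)$, $x=z/\zeta$ and $\delta=\sqrt{2T/\chi}$. Under (4), the variable $u=(y_1-y_2)/2$ has density proportional to

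$$\exp\big\{-[\Gamma^{-1}\log\cosh\Gamma u-xu+u^2/\chi]/T\big\}.$$

Let $m(x)=\langle\tanh\Gamma u\rangle=x-2\langle u\rangle/\chi$ and $q=\mathsf Em^2$. Then $n=1$ and $Q=(1+q)/2$. Eqs. (5) become

$$\alpha=\zeta^2(1+q),\qquad \alpha\epsilon\chi=\alpha-\zeta^2\,\mathsf E\,xm .$$

The function $m$ is odd, and $0\le m(x)\le\min(x,1)$ for $x\ge0$. Writing $d(x)=\min(|x|,1)-|m(x)|$, the two equations combine into

$$2\alpha\epsilon\chi=\alpha-\alpha_c+[J(\zeta)-J(\zeta_c)]+\zeta^2\mathcal E,\qquad \mathcal E=\mathsf E\big[d^2+2(|x|-1)_+d\big]. \tag{17}$$

We have $\zeta^2\in[\alpha/2,\alpha]$, so $q$ is bounded away from one. By (6), $T$ stays in a compact subset of $(0,\infty)$. If $\chi$ stays bounded along a sequence $\epsilon\to0$, then $\mathcal E$ is bounded away from zero, and (17) forces $\alpha<\alpha_c$.

Suppose instead that $\chi\to\infty$. We claim that, uniformly in $x\ge0$,

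$$\frac{2\langle u\rangle}\chi=\delta\,g\Big(\frac{x-1}\delta\Big)+O(\delta^2\log\chi). \tag{18}$$

The main term is the value obtained for the potential $(1-x)u+u^2/\chi$ on $u\ge0$. We compare with it by monotone likelihood ratios.

For the upper bound, condition on $u\ge u_0=\Gamma^{-1}\log\chi$, where $\tanh\Gamma u\ge1-2\chi^{-2}$. This bounds the left side by

$$\frac{2u_0}\chi+\delta\,g\Big(\frac{x-1+2\chi^{-2}}\delta\Big),$$

and $g$ is 1-Lipschitz.

For the lower bound, the case $x\le1/2$ is immediate, since $g(-t)\le1/t$ for $t>0$. Let $x\ge1/2$. Because $\tanh\le1$, the conditional mean $u_1=\langle u\,|\,u\ge0\rangle$ satisfies $2u_1/\chi\ge\delta g((x-1)/\delta)$.

On $u\le0$ the potential has slope at most $-1/2$. So the negative part of $u$ has mean at most $2T$, and $\mathrm{Prob}\{u<0\}\le2Tf_0$, where $f_0$ is the density at zero. A log-concave law has increasing hazard rate, which gives $f_0u_1\le1$. Hence $\langle u\rangle\ge u_1-4T$, and (18) follows.

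By (18), $d\to0$. Therefore $\zeta\to\zeta_\alpha$, $q\to q_\alpha$ and $\mathcal E\to0$, and $2\alpha\epsilon\chi$ tends to (16). This forces $\alpha\ge\alpha_c$. We have shown that $\chi\to\infty$ for $\alpha\ge\alpha_c$ and that $\chi$ stays bounded for $\alpha<\alpha_c$. Since $\chi\ge(\epsilon+\Gamma/\alpha)^{-1}$, parts (a) and (b) follow from (8).

Let $\alpha=\alpha_c$. By (18), $\mathsf Ed=O(\delta^2\log\chi)$. The equation $\alpha_c=\zeta^2(1+q)$ gives the same bound for $|\zeta-\zeta_c|$. Hence $J(\zeta)-J(\zeta_c)=o(\delta^3)$.

The law of $2u/\chi$ dominates $\mathcal N(x-1,\delta^2)$. For $x\ge1$ this gives

$$d(x)\le2e^{-\Gamma\chi(x-1)/2}+2e^{-(x-1)^2/(8\delta^2)} .$$

So the region $|x|>1+\delta^{3/4}$ contributes $o(\delta^3)$ to $\mathcal E$. In the remaining region, the error term of (18) also contributes $o(\delta^3)$. The density of $x$ at $\pm1$ is $\zeta\varphi(\zeta)$, and the substitution $|x|=1+\delta t$ yields

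$$\mathcal E\sim2\zeta_c\varphi(\zeta_c)\,I\,\delta^3 .$$

By (17), $\alpha_c\epsilon\chi^{5/2}\sim\zeta_c^3\varphi(\zeta_c)I(2T)^{3/2}$. By (6), $2T\to(1-q_{\alpha_c})/(2\alpha_c)$. Substituting in the limit $(\epsilon\chi)^2Q$ of $H/N$ proves (c). ∎

To summarize, the minority game with finite score memory is macroscopically a Langevin process with energy $F+\epsilon|c|^2/2$ and temperature $\sigma^2/(2P)$. Under condition (7) it reaches equilibrium, and Eqs. (5) and (6) determine its volatility, predictability and strategy frequencies exactly. That condition is used only to show that the feedback between volatility and temperature settles down. Whether it does so at larger learning rates is not decided here.
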